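# Necessary and sufficient conditions for the stability of entropies built from continuous trace forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesche stability is studied for entropies $F(S_1,\dots,S_m)$, where $S_j=\sum_i\phi_j(p_i)$ and the functions $F$ and $\phi_j$ are continuous and independent of the number of states. No concavity, monotonicity, differentiability, or scaling law is assumed. For a single trace form on at least three states, the modulus of continuity is determined within a universal factor, and also within an additive error independent of the number of states. For $m=1$, stability of a nonconstant entropy is shown to be equivalent to two explicit conditions on $\phi$ and one on $F$. In particular, no nonconstant function of an unstable trace form is stable. A necessary and sufficient condition is also derived for every $m$. It reduces to an equicontinuity property of $F$ when no nontrivial linear combination of the $S_j$ is bounded.

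PACS numbers: 65.40.Gr, 02.50.-r, 05.20.-y, 05.90.+m

## I. INTRODUCTION

Many entropies have been proposed for the description of complex systems. Most are sums over states of a function of the probability, called trace forms, or are functions of a few such sums. Since probabilities are never measured exactly, one needs to know which of these quantities tolerate small errors, uniformly in the number $W$ of states. Lesche [1] formulated this requirement and showed that the Boltzmann-Gibbs-Shannon entropy meets it while the Rényi entropy does not. The Tsallis entropy also meets it [2].

Abe, Kaniadakis, and Scarfone [3] gave a sufficient condition for stability of the concave trace forms $\sum_i\phi(p_i)$ generated by the maximum entropy principle. Related results are found in Refs. [4-6]. Concavity alone does not imply stability [7]. Hanel and Thurner [8] gave a necessary and sufficient condition for concave differentiable $\phi$, in terms of the limit of $\phi(zx)/\phi(x)$ as $x\to0$, which has to exist. The strongest estimates known to us are those of Hanson and Datta [9]. Extending Ref. [10], they found the exact modulus of continuity of increasing concave functions of concave trace forms (see also Pinelis [11]). They also obtained Lipschitz bounds for a second Schur-concave class. These arguments rely on concavity or majorization.

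In this paper, we assume only continuity and obtain three results. Theorem 1 replaces the one-sided estimate of Ref. [3] by two-sided estimates, valid for every continuous trace form and every $W\ge3$. Theorem 2 characterizes the stable continuous functions of one trace form. Theorem 3 characterizes the stable continuous functions of finitely many trace forms. This last criterion contains a side condition on the distributions, which disappears when all nontrivial linear combinations of the trace forms are unbounded.

## II. GENERALIZED ENTROPY

Let $\Delta_W$ be the set of distributions on $W$ states, with the distance $d(p,q)=\frac12\|p-q\|_1=1-\sum_i\min\{p_i,q_i\}$. We consider

$$H[p]=F(\mathbf S[p]),\qquad \mathbf S[p]=\sum_{i=1}^W\Phi(p_i),\tag{1}$$

where $\Phi=(\phi_1,\dots,\phi_m):[0,1]\to\mathbb R^m$ is continuous and $\Phi(0)=\Phi(1)=0$. The ranges $R_W=\mathbf S[\Delta_W]$ are compact, contain $0$, and increase with $W$. The real function $F$ is defined on their union, is continuous on each $R_W$, satisfies $F(0)=0$, and is not identically zero. These assumptions are in force throughout.

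The conditions at the endpoints make $H$ vanish on completely ordered states. Replacing any continuous $g(x)$ by $g(x)-(1-x)g(0)-xg(1)$ achieves them and changes $\sum_ig(p_i)$ only by a constant on each $\Delta_W$.

For $m=1$ we write $\phi$ and $S$, and $R_W$ is an interval, of length $|R_W|$. This case contains the $(h,\phi)$-entropies [12]. The entropy associated in Ref. [3] with a decreasing function $f$ corresponds to $F(s)=s$ and

$$\phi(x)=\int_0^xdt\,f^{-1}(t)-x\int_0^1dt\,f^{-1}(t).\tag{2}$$

Put

$$\omega_W^H(\delta)=\max_{d(p,q)\le\delta}|H[p]-H[q]|,\qquad H_{\max}=\max_{\Delta_W}|H|.\tag{3}$$

The entropy is *stable* if there is a nondecreasing function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that

$$\omega_W^H(\delta)\le\eta(\delta)H_{\max}\qquad\text{for all }W\text{ and }0<\delta\le1.\tag{4}$$

For nonnegative $H$ this is Lesche's condition. By uniform continuity, any finite set of values of $W$ may be ignored in checking it.

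## III. STABILITY CRITERION

### 1. Modulus of continuity of a trace form

Let $0<\delta\le1$. For $x,y\in[0,1]$ define, with $1/0=\infty$,

$$\nu(x,y)=\nu_{W,\delta}(x,y)=\min\Big\{W,\ \frac1{\max\{x,y\}},\ \frac\delta{|x-y|}\Big\},\tag{5}$$

$$K_W(\delta)=\max_{x,y}\ \nu(x,y)\,|\phi(y)-\phi(x)|.\tag{6}$$

Roughly, $\nu$ counts the states whose probabilities can all be changed from $x$ to $y$ within the distance $\delta$. Since $1/\nu\le1/W+\min\{x,y\}+|x-y|/\delta$, we have

$$\sum_{i=1}^W\frac1{\nu(p_i,q_i)}\le4\qquad\text{if }d(p,q)\le\delta.\tag{7}$$

Hence $\omega:=\omega_W^S(\delta)\le4K_W(\delta)$. Termwise bounds of this kind are familiar for superposition operators [13].

For the converse, we must exclude cancellations caused by the normalization of $p$. We use three states, as in the stability theory of sum-form functional equations [14], so let $W\ge3$. Comparing $(x+t,0,1-x-t)$ with $(x,t,1-x-t)$ gives

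$$|\phi(x+t)-\phi(x)-\phi(t)|\le\omega\qquad(0\le t\le\delta,\ 0\le x\le1-t).\tag{8}$$

Let the maximum $\mu$ of $|\phi|$ on $[0,\min\{\delta,1/2\}]$ be attained at $t>0$. Write $1=nt+r$ with an integer $n\ge2$ and $0\le r<t$. Summing Eq. (8) over $x=r,r+t,\dots,1-t$ gives $n\mu\le\mu+n\omega$, so $\mu\le2\omega$. For $1/2<t\le\delta$, Eq. (8) with $x=1-t$ gives $|\phi(t)|\le3\omega$. Thus $|\phi|\le3\omega$ on $[0,\delta]$, and Eq. (8) yields

$$|\phi(y)-\phi(x)|\le4\omega\qquad\text{if }|x-y|\le\delta.\tag{9}$$

Now take any $x<y$. If $\nu<1$, then $\nu=\delta/(y-x)$. Cutting $[x,y]$ into $\lceil1/\nu\rceil\le2/\nu$ equal pieces gives $\nu|\phi(y)-\phi(x)|\le8\omega$.

If $\nu\ge1$, put $n=\lceil\nu\rceil-1\le W-1$. The distributions $(x,\dots,x,1-nx)$ and $(y,\dots,y,1-ny)$, padded with zeros, are within $\delta$. Applying Eq. (9) to the entries $1-nx$ and $1-ny$, we get $n|\phi(y)-\phi(x)|\le5\omega$. Since $\nu\le n+1$, another use of Eq. (9) gives $\nu|\phi(y)-\phi(x)|\le9\omega$. Therefore $K_W(\delta)\le9\omega$.

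The constant factors can be traded for an additive error by a duality argument of Shapley-Folkman type [15]. Define

$$\Lambda_W(\delta)=\inf_{\lambda\in[0,\infty)^4}\Big\{\lambda_1+\lambda_2+(\lambda_3+\lambda_4)\delta+W\max_{x,y}\big[\phi(y)-\phi(x)-\lambda_1x-\lambda_2y-\lambda_3(y-x)_+-\lambda_4(x-y)_+\big]\Big\}.\tag{10}$$

Summation over the states gives $\omega\le\Lambda_W(\delta)$.

In the other direction, consider the compact convex hull in $\mathbb R^5$ of the points $W\big(\phi(y)-\phi(x),x,y,(y-x)_+,(x-y)_+\big)$. By the minimax theorem, $\Lambda_W(\delta)$ is the largest first coordinate of a point of this hull whose other coordinates are at most $1,1,\delta,\delta$. By Carathéodory's theorem, an optimal point comes from at most six pairs $(x_j,y_j)$, with positive weights $w_j$ of sum $W$.

Assign the pair $(x_j,y_j)$ to $\lceil w_j\rceil-1$ states. At least one state remains, and we use it to normalize both distributions. Their distance is the larger of the sums of $(y-x)_+$ and of $(x-y)_+$ over the assigned states, so it is at most $\delta$. Each rounding, and the extra state, costs at most $2\max|\phi|$. We have proved the following.

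**Theorem 1.** *For every continuous $\phi$ with $\phi(0)=\phi(1)=0$, every $W\ge3$, and $0<\delta\le1$,*

$$\tfrac19K_W(\delta)\le\omega_W^S(\delta)\le4K_W(\delta),\qquad \Lambda_W(\delta)-14\max|\phi|\le\omega_W^S(\delta)\le\Lambda_W(\delta).\tag{11}$$

When $S_{\max}\to\infty$, the second estimate gives Lesche's ratio $\omega^S_W(\delta)/S_{\max}$ with an error that vanishes in the thermodynamic limit. The first estimate fails for $W=2$, as any nonzero $\phi$ with $\phi(1-x)=-\phi(x)$ shows.

### 2. Functions of one trace form

We first decide when $S$ itself is stable. We use the least quasiconcave majorant of $|\phi|$, a standard object in interpolation theory [16]:

$$\phi^*(x)=\sup_{0<z\le1}|\phi(z)|\min\{1,x/z\}\qquad(0<x\le1).\tag{12}$$

This function is positive and nondecreasing, it dominates $|\phi|$, and $\phi^*(x)/x$ is nonincreasing. Consequently

$$\phi^*(y)\min\{1,x/y\}\le\phi^*(x).\tag{13}$$

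Put $M_W=W\phi^*(1/W)$. Eq. (6) gives $M_W\le K_W(1)\le2M_W$, and we also have $S_{\max}\le\omega^S_W(1)=|R_W|\le2S_{\max}$. By Theorem 1, $S$ is therefore stable if and only if $k(\delta)=\sup_{W\ge3}K_W(\delta)/M_W$ tends to zero with $\delta$.

For $0<\kappa\le1$, define

$$\alpha(\kappa)=\sup_{0<y\le1}\frac{\phi^*(\kappa y)}{\phi^*(y)},\qquad\beta(\kappa)=\sup_{0<y\le1}\ \max_{(1-\kappa)y\le x\le y}\frac{|\phi(y)-\phi(x)|}{\phi^*(y)}.\tag{14}$$

Given $y$, choose $W\ge3$ with $1\le Wy\le3$, so that $M_W\le3\phi^*(y)/y$. The pairs $(0,z)$ in Eq. (6) give $K_W(\delta)\ge\phi^*(\delta y)/y$. Also, $\nu(x,y)=1/y$ for $(1-\delta)y\le x\le y$. Thus $\alpha(\delta)$ and $\beta(\delta)$ are at most $3k(\delta)$.

Conversely, let $x<y$ and $\kappa=\sqrt\delta$. If $y-x\le\kappa y$, Eq. (13) gives $\nu|\phi(y)-\phi(x)|\le\beta(\kappa)M_W$. Otherwise $\nu\le\min\{W,\kappa/y\}$, and Eq. (13) bounds the same product by $2W\phi^*(\kappa/W)$. Altogether,

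$$\tfrac13\max\{\alpha(\delta),\beta(\delta)\}\le k(\delta)\le\max\{2\alpha(\sqrt\delta),\beta(\sqrt\delta)\}.\tag{15}$$

So $S$ is stable exactly when the first two of the following conditions hold.

**(A)** $\alpha(\kappa)\to0$ as $\kappa\to0$.

**(B)** $\beta(\kappa)\to0$ as $\kappa\to0$.

**(C)** For every $\varepsilon>0$ there is $\delta>0$ such that, for all $W$ and all $s,t\in R_W$ with $|s-t|\le\delta|R_W|$, one has $|F(s)-F(t)|\le\varepsilon\max_{R_W}|F|$.

Stability of $S$ and condition (C) together clearly imply stability of $H=F(S)$. We now assume Eq. (4) for $H$ and derive both.

*A small subsystem.* Fix $0<\varepsilon<1$, and let $W$ be so large that $w=\lfloor\varepsilon W\rfloor\ge3$ and $H_{\max}>0$. Given $p\in\Delta_W$, delete its $w$ smallest entries, whose sum is at most $\varepsilon$. Scale the others down to a vector $v$ of sum $1-\varepsilon$. For every $r\in\Delta_w$, the distribution $(v,\varepsilon r)$ is within $\varepsilon$ of $p$, after the states are relabeled.

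The part of $S[v,\varepsilon r]$ that depends on $r$ is the trace form $T[r]$ of $\psi(x)=\phi(\varepsilon x)-x\phi(\varepsilon)$. For $x,y\le\varepsilon$ we have

$$\nu_{W,\delta}(x,y)\le\frac2\varepsilon\,\nu_{w,\delta}\Big(\frac x\varepsilon,\frac y\varepsilon\Big),\qquad\phi(y)-\phi(x)=\psi\Big(\frac y\varepsilon\Big)-\psi\Big(\frac x\varepsilon\Big)+\frac{\phi(\varepsilon)}\varepsilon(y-x).$$

The last term contributes at most $\delta|\phi(\varepsilon)|/\varepsilon$ to Eq. (6). All other pairs have $\nu\le\min\{1/\varepsilon,\delta/|x-y|\}$. For any continuous scalar or vector function $g$ and any fixed $C>0$,

$$\max_{x,y}\ \min\{C,\delta/|x-y|\}\,\|g(y)-g(x)\|\to0\qquad(\delta\to0),\tag{16}$$

as is seen by separating the cases $|x-y|\le\sqrt\delta$ and $|x-y|>\sqrt\delta$. Applying Theorem 1 to both $S$ and $T$, we obtain

$$\omega_W^S(\delta)\le\frac{72}\varepsilon\,\omega_w^T(\delta)+\rho(\delta),\tag{17}$$

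where $\rho$ is finite, is independent of $W$, and tends to zero with $\delta$.

*Stability of $S$.* Choose $\varepsilon$ with $\eta(\varepsilon)\le1/4$. Suppose $b=\omega_w^T(\delta)>0$, and take $r,r'$ within $\delta$ such that $T[r']-T[r]=b$. Then $b\le|R_W|$.

As $v$ ranges over $(1-\varepsilon)\Delta_{W-w}$, the values $S[v,\varepsilon r]$ fill an interval $J\subset R_W$. Every value of $H$ is within $H_{\max}/4$ of $F(J)$. Hence the oscillation of $F$ on $J$ is at least $H_{\max}/2$.

On the other hand, moving $r$ along the segment towards $r'$ produces every increment of $S$ between $0$ and $b$. Therefore $|F(s+b')-F(s)|\le\eta(\delta)H_{\max}$ for all $s\in J$ and $0\le b'\le b$. The oscillation of $F$ on $J$ is thus at most $(2|R_W|/b)\,\eta(\delta)H_{\max}$. Comparing the two bounds gives

$$\omega_w^T(\delta)\le4\eta(\delta)|R_W|.\tag{18}$$

Since $|R_W|\ge|R_3|>0$ by Theorem 1, Eqs. (17) and (18) show that $S$ is stable.

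*Condition (C).* Suppose first that $\phi$ is linear on some $[0,a]$ with $a>0$. Merging two entries not exceeding $a/2$ then leaves $S$ unchanged. So $R_W$ is eventually constant, and (C) follows from uniform continuity.

Otherwise $\psi\not\equiv0$ for every $\varepsilon$, and Theorem 1 gives $\omega_w^T(1)\ge\omega_3^T(1)>0$. Eq. (17) with $\delta=1$ then gives $\omega_w^T(1)\ge c|R_W|$, where $c=c(\varepsilon)>0$ is independent of $W$. The image under $S$ of any closed ball of radius $\varepsilon$ in $\Delta_W$ is consequently a closed interval of length at least $c|R_W|$.

Let $s<t$ lie in $R_W$ with $t-s\le c|R_W|$, and let $S[p]\in[s,t]$. The image of the ball around $p$ must contain $s$ or $t$. Hence every point of $F([s,t])$ is within $\eta(\varepsilon)H_{\max}$ of $F(s)$ or of $F(t)$. Since $F([s,t])$ is connected, $|F(s)-F(t)|\le2\eta(\varepsilon)H_{\max}$. Uniform continuity handles the finitely many remaining $W$. This proves (C), and we reach the following criterion.

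**Theorem 2.** *Let $m=1$, under the assumptions of Sec. II. The trace form $S$ is stable if and only if (A) and (B) hold. The entropy $H=F(S)$ is stable if and only if (A), (B), and (C) hold.*

### 3. Functions of several trace forms

For general $m$, the number $K_W(\delta)$ is replaced by a symmetric convex subset of $\mathbb R^m$:

$$Z_W(\delta)=4\,\mathrm{conv}\big\{\nu(x,y)\,(\Phi(y)-\Phi(x)):x,y\in[0,1]\big\}.\tag{19}$$

By Eq. (7), $d(p,q)\le\delta$ implies

$$\mathbf S[p]-\mathbf S[q]\in Z_W(\delta),\tag{20}$$

and it also implies

$$\max_i|p_i-q_i|\le\delta.\tag{21}$$

Distributions satisfying both relations can nevertheless be far apart, even after relabeling. We shall show that a stable $H$ takes nearly the same value on them. We shall also show that Eq. (21) is not needed under the following hypothesis.

**(U)** For every $\lambda\in\mathbb R^m\setminus\{0\}$, the function $\lambda\cdot\Phi(x)/x$ is unbounded on $(0,1]$.

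By Theorem 1, (U) says that no nontrivial combination $\lambda\cdot\mathbf S$ stays bounded as $W\to\infty$.

The difficulty is that nothing is known about the continuity of $F$ uniformly in $W$. Values of $\mathbf S$ must therefore be matched exactly. We prepare two tools for this.

A *list* $u$ is a finite sequence in $[0,1]$, with length $\#u$ and mass $|u|=\sum_iu_i$. Put

$$\Gamma(x)=(x,\Phi(x)),\qquad A_a=\mathrm{conv}\{\pm\Gamma(x):0\le x\le a\},$$

and write $\Gamma[u]$ and $\Phi[u]$ for the sums over the entries. If $\#u<W$ and $|u|\le1$, let $\bar u=(1-|u|,u,0,\dots,0)\in\Delta_W$. Appending entries of mass $\sigma$, or changing the entries by $\sigma$ in the $\ell^1$ norm, moves $\bar u$ by at most $\sigma$.

The first tool is a form of Shapley-Folkman rounding [15].

**Lemma 1.** *Given finitely many $z_i\in[0,a]$ with weights $w_i\ge0$, there is a list $u$, formed from $\lfloor w_i\rfloor$ or $\lceil w_i\rceil$ copies of each $z_i$, such that*

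$$\#u\le\sum_iw_i,\qquad|u|\le\sum_iw_iz_i,\qquad\sum_iw_i\Gamma(z_i)-\Gamma[u]\in(m+2)A_a.$$

*Proof.* Consider the polytope of weights $w_i'\in[\lfloor w_i\rfloor,\lceil w_i\rceil]$ that preserve $\sum w_i$ and $\sum w_i\Gamma(z_i)$. These are $m+2$ linear equations, so a vertex has at most $m+2$ noninteger coordinates. Round those down. ∎

The second tool removes the rounding error. It combines Auerbach's choice of a basis of maximal determinant with Brouwer's fixed point theorem. A related topological result on sums of curves appears in Ref. [17].

**Lemma 2.** *Let $N\ge1$, $0<\sigma<1$, and $a=\sigma/[(m+1)(N+2m+2)]$. There is a number $P$, independent of $W$, with the following property. Let $u,v$ be lists of length less than $W-P$ and mass at most $1-\sigma$. Suppose that either*

*(a) $\Gamma[u]-\Gamma[v]\in NA_a$, or*

*(b) (U) holds and $\|\Phi[u]-\Phi[v]\|\le N$.*

*Then $|H[\bar u]-H[\bar v]|\le2\omega_W^H(\sigma)$.*

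*Proof.* For $t\ge0$, let $c(t,x)$ consist of $\lfloor t\rfloor$ copies of $x$ and the entry $(t-\lfloor t\rfloor)x$. Its mass is $tx$. The vector $\Gamma[c(t,x)]$ is continuous in $t$ and differs from $t\Gamma(x)$ by an element of $2A_x$.

Given $x_1,\dots,x_r$ and $t\in\mathbb R^r$, append all the lists $c((t_j)_+,x_j)$ to $u$ and all the lists $c((-t_j)_+,x_j)$ to $v$. Call the results $u_t$ and $v_t$. It suffices to achieve $\mathbf S[\bar u_t]=\mathbf S[\bar v_t]$ while appending mass at most $\sigma$ and a bounded number $P$ of entries.

(a) Let $r\le m+1$ be the dimension of the span of $A_a$. Choose $x_1,\dots,x_r\in(0,a]$ to maximize the absolute determinant of $\Gamma(x_1),\dots,\Gamma(x_r)$ in that span. By Cramer's rule, every element of $A_a$ has coordinates in $[-1,1]$ in this basis. The coordinates of $\Gamma[u_t]-\Gamma[v_t]$ are therefore $t+e(t)$, where $e$ is continuous and $\|e(t)\|_\infty\le N+2r$.

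By Brouwer's theorem, $-e$ has a fixed point in the cube $\|t\|_\infty\le N+2r$. At this point $u_t$ and $v_t$ have the same mass and the same sum of $\Phi$, so $\mathbf S[\bar u_t]=\mathbf S[\bar v_t]$. Each list has gained mass at most $r(N+2r)a\le\sigma$ and at most $r(N+2r+1)$ entries.

(b) By (U), the vectors $\pm\Phi(x)/x$ lie in no half-space, so their convex hull is $\mathbb R^m$. Put $C=N+(2m+2)\max\|\Phi\|$. Choose finitely many of these vectors whose hull contains the ball of radius $mC/\sigma$. Among them, up to sign, choose a basis $\Phi(x_j)/x_j$, $j=1,\dots,m$, of maximal absolute determinant. Every vector of norm at most $C$ then has coordinates in $[-\sigma/m,\sigma/m]$.

Let each $\tau_j=t_jx_j$ range over this interval. We have

$$\mathbf S[\bar u_t]-\mathbf S[\bar v_t]=\sum_j\tau_j\,\Phi(x_j)/x_j+E(\tau).$$

Here $E$ collects $\Phi[u]-\Phi[v]$, the errors of the appended lists, and the two normalizing entries. It is continuous and $\|E\|\le C$. Brouwer's theorem again gives a zero. Each list has gained mass at most $\sigma$ and at most $\sum_j(1+1/x_j)$ entries. ∎

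Now assume Eq. (4). Fix an integer $n>7$, and choose $0<\sigma\le1/n$ with $\eta(\sigma)\le1/n^2$. Put $\theta=1-6/n$. Let $a$ be the number in Lemma 2 for $N=4m+7$, so that $(m+2)a\le\sigma$. Below, $W$ is large and $\delta\le\sigma$ is small, in terms of these choices and $\Phi$ only.

Let $p,q$ satisfy Eq. (20), and assume either Eq. (21) or (U). We join $q$ to $p$ by a chain of $n$ steps.

*Construction of the chain.* By Eq. (19) and Carathéodory's theorem, there are at most $m+1$ pairs $(x_j,y_j)$ and numbers $c_j\ge0$ with

$$\mathbf S[p]-\mathbf S[q]=\sum_jc_j\big(\Phi(y_j)-\Phi(x_j)\big),\qquad\sum_j\frac{c_j}{\nu(x_j,y_j)}\le4.\tag{22}$$

Call a pair *small* if $\max\{x_j,y_j\}\le a$, and *large* otherwise. Let $X$ contain $\lfloor\theta c_j/n\rfloor$ copies of $x_j$ for each small pair, and form $Y$ in the same way from the $y_j$. By Eq. (5), these lists have length at most $4W/n$ and mass at most $4/n$, and $\|X-Y\|_1\le4\delta/n\le\sigma$.

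Let $L=\{i:\max\{p_i,q_i\}>a\}$, which has at most $2/a$ elements. For $k=0,\dots,n$, let $\ell_k$ be the list with entries $\theta[(k/n)p_i+(1-k/n)q_i]$, $i\in L$. Let $u_k$ be the list given by Lemma 1 when, for each $i\notin L$, the number $p_i$ has weight $\theta k/n$ and the number $q_i$ has weight $\theta(1-k/n)$.

The concatenations $(\ell_k,u_k,X)$ and $(\ell_k,u_k,Y)$ have mass at most $1-2/n$ and length at most $W-2W/n+2/a$. For large $W$ they leave the room required in Lemma 2. Define

$$h_k=H\big[\overline{(\ell_k,u_k,X)}\big].$$

The entries of $(\ell_0,u_0)$ are dominated by distinct entries of $q$, and their mass is at least $\theta-(m+2)a\ge1-7/n$. The same holds for $(\ell_n,u_n)$ and $p$. Since $H$ is symmetric,

$$|h_0-H[q]|\le\eta(7/n)H_{\max},\qquad|h_n-H[p]|\le\eta(7/n)H_{\max}.\tag{23}$$

*One step of the chain.* Collecting the rounding errors gives

$$\Gamma[u_{k+1},X]-\Gamma[u_k,Y]\in\frac\theta nG+(4m+6)A_a,\tag{24}$$

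where

$$G=\sum_{i\notin L}\big(\Gamma(p_i)-\Gamma(q_i)\big)-\sum_{j\ \rm small}c_j\big(\Gamma(y_j)-\Gamma(x_j)\big).$$

This vector lies in the span of $A_a$. By Eq. (22), it also equals

$$G=\sum_{j\ \rm large}c_j\big(\Gamma(y_j)-\Gamma(x_j)\big)-\Big(\sum_jc_j(y_j-x_j),\,0\Big)-\sum_{i\in L}\big(\Gamma(p_i)-\Gamma(q_i)\big).\tag{25}$$

The first term tends to zero with $\delta$, uniformly in $W,p,q$, by Eq. (16) with $C=1/a$. The second has norm at most $4\delta$. The third has at most $2/a$ summands.

Starting from $(\ell_k,u_k,X)$, replace $X$ by $Y$. This changes $H$ by at most $\eta(\sigma)H_{\max}$. We then distinguish the two cases.

If Eq. (21) holds, the third term in Eq. (25) also tends to zero uniformly. Since $A_a$ is a neighborhood of $0$ in its span, $G\in A_a$ for small $\delta$. For small $\delta$ we also have $\|\ell_{k+1}-\ell_k\|_1\le2\delta/a\le\sigma$, so $(\ell_k,u_{k+1},X)$ has mass at most $1-\sigma$. By Eq. (24) and Lemma 2(a), passing from $(\ell_k,u_k,Y)$ to this list costs at most $2\eta(\sigma)H_{\max}$. Replacing $\ell_k$ by $\ell_{k+1}$ costs at most $\eta(\sigma)H_{\max}$.

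If (U) holds, Eqs. (24) and (25) show that the sums of $\Phi$ over $(\ell_k,u_k,Y)$ and $(\ell_{k+1},u_{k+1},X)$ differ by at most a constant depending only on $a$, $m$, and $\Phi$. By Lemma 2(b), with this constant as $N$, passing from one list to the other costs at most $2\eta(\sigma)H_{\max}$.

In both cases $|h_{k+1}-h_k|\le4H_{\max}/n^2$. With Eq. (23), this gives

$$|H[p]-H[q]|\le\big[2\eta(7/n)+4/n\big]H_{\max}.\tag{26}$$

For each of the finitely many remaining $W$, the set $Z_W(\delta)$ shrinks to $\{0\}$ by Eq. (16), and $F$ is uniformly continuous on $R_W$. So Eq. (26) holds for all $W$ once $\delta$ is small enough. Its coefficient tends to zero as $n\to\infty$.

This proves necessity in the following theorem. Sufficiency holds because $d(p,q)\le\delta$ implies Eqs. (20) and (21).

**Theorem 3.** *Let $m\ge1$, under the assumptions of Sec. II.*

*(i) $H$ is stable if and only if, for every $\varepsilon>0$, there is $\delta>0$ such that Eqs. (20) and (21) imply $|H[p]-H[q]|\le\varepsilon H_{\max}$ for all $W$ and all $p,q\in\Delta_W$.*

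*(ii) If (U) holds, $H$ is stable if and only if, for every $\varepsilon>0$, there is $\delta>0$ such that, for all $W$,*

$$s,t\in R_W,\quad s-t\in Z_W(\delta)\quad\Longrightarrow\quad|F(s)-F(t)|\le\varepsilon\max_{R_W}|F|.\tag{27}$$

## IV. EXAMPLES

### 1. Concave trace forms

Let $\phi$ be concave, with its maximum at $x_0$. Then $\phi^*(x)=\phi(\min\{x,x_0\})$. For $x\le y\le x_0$ we have $0\le\phi(y)-\phi(x)\le(1-x/y)\phi(y)$. Together with uniform continuity, this gives (B). Condition (A), and hence stability, is equivalent to

$$\limsup_{x\to0}\frac{\phi(x/2)}{\phi(x)}<1.\tag{28}$$

Indeed, Eq. (28) gives (A) by iteration. If it fails, the concavity bound $\phi(x/\kappa)\le\phi(x)+(2/\kappa)[\phi(x)-\phi(x/2)]$, valid for small $x$, gives $\alpha(\kappa)=1$ for every $\kappa$.

For Eq. (2), with $t_{\min}=f^{-1}(1)$ finite, the bound derived in Ref. [3] is

$$B(\delta,W)=\frac{\phi(\delta/W)+c\,\delta/W}{\phi(1/W)},\qquad c=\int_0^1dt\,f^{-1}(t)-t_{\min}.$$

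For large $W$ this is at most $\alpha(\delta)+O(\delta)$. The sufficient condition of Ref. [3], namely $\lim_{\delta\to0}\lim_{W\to\infty}B=0$, is therefore also necessary if the inner limit is read as an upper limit. These conclusions for concave $\phi$ can also be drawn from Refs. [9,11].

### 2. Regularly varying trace forms

Suppose that $\phi(x)\ne0$ for small $x>0$, and that $\phi(zx)/\phi(x)\to z^c$ as $x\to0$ for each $z>0$. Then $S$ is stable if and only if $c>0$. This removes concavity and differentiability from the criterion of Ref. [8].

To prove it, we use two standard facts [18]. First, the convergence is uniform for $z\in[1/2,1]$. With $|\phi|\le\phi^*$ and uniform continuity away from $0$, this gives (B). Second, for $0<b<\min\{c,1\}$, Potter's bound gives $|\phi(\kappa z)|\le C\kappa^b|\phi(z)|$ for all small $z$ and all $\kappa\le1$.

After enlarging $C$, we get $|\phi(\kappa z)|\le C\kappa^b\phi^*(z)$ for all $z,\kappa\in(0,1]$. Now split the supremum defining $\phi^*(\kappa x)$ at $z=\kappa$. The part $z\le\kappa$ is at most $C\kappa^b\phi^*(x)$ by Eq. (13). The part $z>\kappa$ is at most $C\kappa^bx\phi^*(1)\le C\kappa^b\phi^*(x)$. Thus (A) holds if $c>0$. Conversely, iterating (A) gives $\phi(x)=O(x^b)$ for some $b>0$, which forces $c>0$.

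The result covers $\sum_ip_i^c[\ln(1/p_i)]^\gamma$ for all $c,\gamma>0$, including the range $\gamma>1$, where the summand is not concave.

### 3. Oscillating deformations of the Boltzmann-Gibbs-Shannon entropy

For $b>0$, take

$$\phi(x)=x\,t\,\big(2+\sin(t^b)\big),\qquad t=\ln(1/x).\tag{29}$$

This entropy lies between the Boltzmann-Gibbs-Shannon entropy and three times that entropy. The corresponding functions $\phi^*$ obey the same bounds, so (A) holds for every $b$. For $y=e^{-t}$ with $t\ge1$, and for $0\le s\le1$,

$$\frac{\phi(ye^{-s})-\phi(y)}{yt}=\sin\big((t+s)^b\big)-\sin(t^b)+O(s).$$

Hence (B) holds exactly when $\sin(t^b)$ is uniformly continuous on $[1,\infty)$. The entropy is stable if and only if $b\le1$.

At $b=1$ it is stable although the scaling limit of Ref. [8] does not exist. For $b>1$, Theorem 2 shows that no nonconstant continuous function of it is stable. Outside the concave class, the size of $\phi$ therefore does not decide stability.

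### 4. Functions of the moments of $\ln(1/p_i)$

Let $\phi_j(x)=x[\ln(1/x)]^j$ for $j=1,\dots,m$. Then (U) holds. For $W\ge3$, divide the $j$th coordinate of $\mathbb R^m$ by $(\ln W)^j$.

Each $S_j$ is stable by Example 2, with $M_W$ of order $(\ln W)^j$. So the rescaled sets $Z_W(\delta)$ shrink to $\{0\}$ uniformly in $W$. They also contain the points $\pm\delta(\tau,\tau^2,\dots,\tau^m)$ for $0\le\tau\le1$, which come from the pairs $(0,W^{-\tau})$. Hence they contain a ball of radius proportional to $\delta$.

By Theorem 3(ii), $F(S_1,\dots,S_m)$ is stable if and only if the functions

$$z\mapsto F\big(z_1\ln W,\dots,z_m(\ln W)^m\big)/H_{\max},$$

for those $W\ge3$ with $H_{\max}>0$, are uniformly equicontinuous on the rescaled ranges.

### 5. A bounded example with two trace forms

Hypothesis (U) cannot simply be omitted from Theorem 3(ii). Let the continuous plane curve $\gamma(x)$ stay at the origin for $x\le1/2$ and then run once around the boundary of $[0,1]\times[0,3]$. Let $\chi(x)=x\sin(\pi/x)$ on $(0,1/2]$ and $\chi=0$ elsewhere. Put

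$$\Phi=\gamma+(0,\chi),\qquad F(s_1,s_2)=s_1(1-s_1)\min\{1,(s_2-1)_+\}.$$

Since $|\sum_i\chi(p_i)|\le1$, we have $H[p]=F(\gamma(\max_ip_i))$, which is stable.

For large $k$, the pair $x=1/(2k+3/2)$, $y=1/(2k+1/2)$ shows that $(0,5)\in Z_W(\delta)$ for any fixed $\delta$ and all large $W$. Take two distributions for which $\gamma(\max_ip_i)$ is the midpoint of the upper and of the lower edge, respectively. They satisfy Eq. (20), but their entropies are $H_{\max}=1/4$ and $0$. Thus Eq. (27) fails.

## V. CONCLUDING REMARKS

We have obtained necessary and sufficient conditions for the Lesche stability of continuous functions of finitely many continuous trace forms. For one trace form, the criterion separates into a growth condition on $\phi$, an oscillation condition on $\phi$, and an equicontinuity condition on $F$. For several trace forms, it is an equicontinuity condition in $\mathbb R^m$ under (U). Without (U) it retains the side condition in Eq. (21) and is less explicit.

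The results carry over to density matrices with the trace distance, with $p$ taken as the vector of eigenvalues. As noted in Ref. [9], the distance between ordered spectra does not exceed the trace distance. Diagonal matrices reproduce the classical case, so the classical and quantum moduli of continuity coincide.
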